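# THE LIFETIME OF WEAK GIBBS PATH TILTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The policy read off a Gibbs path law is nearly optimal when costs are weak. In a fixed model with cost scale $\lambda$, the relaxation gap is $O(\lambda^2)$ and the execution gap is $O(\lambda^4)$. We determine how long this separation lasts for Gaussian problems with quadratic costs, measuring $\lambda$ in operator norm. At horizon $T$, the execution gap is at most $C_0\lambda^2\rho(\lambda)^{2T}$ times the relaxation gap, in every dimension and under arbitrary time variation. Here $1/\rho(\lambda)$ is the elliptic modulus with nome $1/(1+\lambda)$. This base is optimal for every $\lambda$, and it always exceeds one. The separation therefore lasts about $e^{\pi^2/\lambda}$ steps, after which the loss can grow exponentially. The same number $\rho(\lambda)$ is the supremum of the closed-loop spectral radius when the stationary Gibbs policy runs on a stable plant, so arbitrarily weak costs can destabilize. With $n$ state variables, the threshold for instability is $\pi/n+O(n^{-2})$.

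## 1 INTRODUCTION

Control as inference reweights reference trajectories by their exponentiated cost and then acts with the reweighted action probabilities (Levine, 2018). The reweighted law counts on favorable noise, which the environment does not supply. Anonymous (2026) separates the resulting optimism from the loss suffered on execution. When the costs of a fixed finite Markov decision process (MDP) are scaled by $\lambda\to0$, the first is $O(\lambda^2)$ and the second is $O(\lambda^4)$. That paper notes that its remainders are not uniform in the horizon. This raises a question: *if the tilt is weak but fixed, for how long can its policy be executed?*

A scalar example shows what can go wrong. Let $z_{t+1}=a_t+w_t$, with standard normal reference actions and noise, temperature one, and stage cost $\frac25(5z_t-3w_t)^2$. The reference state is white noise. The stationary free value is $2z^2$. Under the Gibbs law the noise has mean $\frac43z_t$, and the policy offsets it with mean action $-\frac{16}{15}z_t$. Physical noise has mean zero, so execution multiplies the mean state by $-\frac{16}{15}$ at each step.

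The cost in this example is strong, and one might expect a small-gain condition to exclude such behavior. A natural condition is that the Gibbs precision matrix lie between $1$ and $1+\lambda$ times the reference precision. We show that no positive $\lambda$ is small enough, and we find the exact rate of failure.

**Contribution.** We prove a dimension-free version of the second/fourth-order separation at every horizon and cost scale. Its exponential dependence on the horizon is attained with one action and one noise coordinate per step, and the lower bound transfers to finite MDPs. For stationary systems, we find the exact worst-case spectral radius and the asymptotically sharp stability threshold in the state dimension.

## 2 Three Gaussian Laws and a Triangular Factor

A path is $x=(a_0,w_0,\dots,a_{T-1},w_{T-1})\in\mathbb R^N$. The action blocks $a_t$ and noise blocks $w_t$ have arbitrary finite dimensions. The reference law is $p_0=\mathcal N(0,I)$. Costs are measured in units of the temperature:

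$$\ell(x)=\tfrac12x^\top Mx,\qquad 0\preceq M\preceq\lambda I,\qquad \mathcal F(q)=\mathbb E_q\ell+\mathrm{KL}(q\|p_0).\tag{1}$$

We say that such a problem has *strength at most* $\lambda>0$, and put $\kappa=\sqrt{1+\lambda}$. This covers time-varying linear-Gaussian systems started at zero with positive semidefinite quadratic costs. Their strength is the squared $\ell^2$ gain from normalized inputs to penalized outputs.

A law is *physical* if each $w_t$ is standard normal and independent of the earlier blocks. Following Anonymous (2026), let $q^F$ minimize $\mathcal F$ over all laws and let $q^C$ minimize it over physical laws. Let $q^E$ be the physical law with the action conditionals of $q^F$. Set

$$J^X=\mathcal F(q^X),\qquad g_{\rm relax}=J^C-J^F,\qquad g_{\rm exec}=J^E-J^C.$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. The matrix $\Pi$ projects onto action coordinates, and $\Pi^\perp=I-\Pi$. Subscripts $a$ and $w$ select action and noise coordinates.

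**Known identities.** For $L$ lower triangular with positive diagonal, let $\gamma_L$ be the law under which $Lx$ is standard normal. Factor $I+M=F^\top F$ with $F$ of this form. The singular values of $F$ lie in $[1,\kappa]$, and

$$q^F=\gamma_F,\qquad q^E=\gamma_{L_E},\qquad L_E=\Pi F+\Pi^\perp.\tag{2}$$

Appendix A checks these formulas and the bound $g_{\rm relax}\le\lambda^2N/4$.

**From conditioning to amplification.** Sampling $q^F$ inverts the well-conditioned matrix $F$. Executing its policy inverts the principal submatrix $F_{aa}$, which can be much worse conditioned. Define

$$\rho(\lambda)=\left(\frac{\sum_{j\in\mathbb Z}\nu^{j^2}}{\sum_{j\in\mathbb Z}(-1)^j\nu^{j^2}}\right)^2,\qquad \nu=\exp\left(-\frac{\pi^2}{\log(1+\lambda)}\right).\tag{3}$$

Equivalently, $1/\rho$ is the elliptic modulus with nome $1/(1+\lambda)$. We have $\rho>1$ for every $\lambda>0$, and

$$\rho-1\sim8\nu\sim8e^{-\pi^2/2}e^{-\pi^2/\lambda}\quad(\lambda\to0),\qquad \rho\sim\tfrac14\sqrt\lambda\quad(\lambda\to\infty).\tag{4}$$

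**Theorem 1 (Amplification under execution).** *Every problem of strength at most $\lambda$ satisfies*

$$\|F_{aa}^{-1}\|\le\|L_E^{-1}\|\le160\,(1+1/\lambda)^2\rho(\lambda)^T.\tag{5}$$

The proof studies $F_{aa}(F^{-1})_{aa}$. Causality makes every eigenvalue of this matrix equal to one. Conditioning confines its numerical range to an ellipse with foci $0$ and $1$. The conformal distance between the foci determines $\rho$.

## 3 Weak Tilts Postpone Divergence but Do Not Prevent It

**Theorem 2 (Separation at every horizon).** *There is an absolute constant $C_0$ such that every problem of strength at most $\lambda$ satisfies*

$$g_{\rm exec}\le C_0\,\lambda^2\rho(\lambda)^{2T}g_{\rm relax}\le\tfrac14C_0\,\lambda^4N\rho(\lambda)^{2T}.\tag{6}$$

The factor $\lambda^2$ is already needed at $T=1$. For $\ell=\frac\lambda4(a_0+w_0)^2$, direct calculation gives $g_{\rm relax}\sim3\lambda^2/16$ and $g_{\rm exec}\sim\lambda^4/64$ as $\lambda\to0$. The exponential factor is needed too.

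**Theorem 3 (The growth rate is attained).** *For every $\lambda>0$ and $T\ge1$, there is a problem of strength at most $\lambda$, with scalar $a_t$ and $w_t$, such that*

$$g_{\rm relax}\le\tfrac12\lambda^2T,\qquad g_{\rm exec}\ge\frac{\rho(\lambda)^{2T}-1}{2(1+\lambda)}-\left(\lambda+\tfrac12\right)T.\tag{7}$$

In these problems, simply following the reference policy loses at most $\lambda^2/2$ per step.

### 3.1 The critical horizon

Let $\mathcal R(\lambda,T)$ be the supremum of $g_{\rm exec}/g_{\rm relax}$ over problems with horizon $T$, strength at most $\lambda$, and $g_{\rm relax}>0$.

**Corollary 4 (Lifetime of the separation).** *For each $\lambda>0$,*

$$\lim_{T\to\infty}\mathcal R(\lambda,T)^{1/(2T)}=\rho(\lambda).$$

*As $\lambda\to0$, we have $\mathcal R(\lambda,T)=O(\lambda^2)$ uniformly for $T\le e^{\pi^2/\lambda}$, whereas $\mathcal R(\lambda,T)\to\infty$ uniformly for $T\ge\lambda^{-2}e^{\pi^2/\lambda}$.*

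**Where the exponent comes from.** Consider the causal filter

$$\sqrt\kappa\begin{pmatrix}\cos\theta(\zeta)&\sin\theta(\zeta)\\-\sin\theta(\zeta)&\cos\theta(\zeta)\end{pmatrix},\qquad\theta(\zeta)=\frac{\log\kappa}{\pi}\log\frac{1+\zeta}{1-\zeta},$$

where $\zeta$ is the delay variable. Since $|\operatorname{Im}\theta|\le\frac12\log\kappa$ on the unit disc, its singular values lie in $[1,\kappa]$. The real part of $\theta$ is unbounded: each doubling of the time scale adds a small rotation between action and noise.

At $\zeta=(1-\nu)/(1+\nu)$ the angle reaches $\pi/2$ and the action entry vanishes. Execution inverts that entry and so has an unstable pole. This filter has growth factor $1+2\nu+O(\nu^2)$. The extremal filter of Appendix B.4 achieves $1+8\nu+O(\nu^2)$.

The failure also occurs on finite spaces.

**Corollary 5 (Finite MDPs).** *In the problem of Theorem 3, replace each reference and physical standard normal variable by a normalized sum of $m$ fair signs, and take the history as the state. The resulting finite MDP has $g_{\rm relax}\le\lambda T$, and $\liminf_{m\to\infty}g_{\rm exec}$ obeys the lower bound in (7).*

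## 4 Stationary Dynamics: Count the States Before Extracting

Call a square matrix *stable* if its spectral radius is less than one. Let $A$ be stable, let $v_t=(a_t,w_t)$, and consider

$$z_{t+1}=Az_t+Bv_t,\qquad\text{stage cost }\tfrac12|Hz_t+Dv_t|^2.\tag{8}$$

The *strength* of this system is $\max_{|\zeta|\le1}\|G(\zeta)\|^2$, where $G(\zeta)=D+\zeta H(I-\zeta A)^{-1}B$. It bounds the strength of every finite-horizon problem started at zero.

Write $|z|_W^2=z^*Wz$. By standard Riccati theory (Lancaster and Rodman, 1995), there is a unique triple $(W,U,V)$ satisfying

$$|Hz+Dv|^2+|v|^2+|Az+Bv|_W^2=|z|_W^2+|Uv+Vz|^2\tag{9}$$

with $W$ symmetric, $U$ lower triangular with positive diagonal, and $A_F=A-BU^{-1}V$ stable. As the remaining horizon grows, the Gibbs conditionals converge to the rule $Uv_t+Vz_t\sim\mathcal N(0,I)$. Executing its action rows gives the closed-loop matrix

$$A_E=A-B_aU_{aa}^{-1}V_a.$$

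**Theorem 6 (Exact worst-case instability).** *Over all systems (8) of strength at most $\lambda$, the supremum of the spectral radius of $A_E$ equals $\rho(\lambda)$. Systems with scalar action and noise approach this value.*

At small strength, instability requires many states. Let $\lambda_n$ be the infimum of the strengths of systems with at most $n$ state variables for which $A_E$ is not stable.

**Theorem 7 (Threshold in the state dimension).** *For $n\ge1$ and $\alpha_n=\pi/(4\lceil n/2\rceil)$,*

$$e^{\pi/(n+1)}-1\le\lambda_n\le\frac{2\sin\alpha_n}{1-\sin\alpha_n}.\tag{10}$$

*In particular, $\lambda_n=\pi/n+O(n^{-2})$.*

Thus $(n+1)\log(1+\lambda)<\pi$ guarantees stable execution, whatever the input dimensions and time constants. The constant $\pi$ cannot be increased.

## 5 Magnitudes: Growth Rates and Thresholds

The following values are rounded evaluations of (3) and (10).

| Strength $\lambda$ | 0.1 | 1 | 3 | 9 | 99 |
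|---|---|---|---|---|---|
| $\rho(\lambda)-1$ | $8.5\times10^{-45}$ | $5.2\times10^{-6}$ | $6.5\times10^{-3}$ | 0.116 | 1.60 |

| States $n$ | 1 | 3 | 5 | 31 |
|---|---|---|---|---|
| Lower bound on $\lambda_n$ | 3.81 | 1.193 | 0.688 | 0.10315 |
| Upper bound on $\lambda_n$ | 4.83 | 1.240 | 0.699 | 0.10320 |

At strength $0.1$, the exponential factor in (6) has no practical effect. At strength $9$, an executed state can grow by more than 11% per step.

## 6 Prior Work, Limitations, and Conclusion

**Earlier results and the present ones.** The three laws, their gap identities, and the weak-tilt expansion are taken from Anonymous (2026). Messerer et al. (2024) prove a related fourth-order estimate for nominal predictive control under small noise. Both expansions hold the model and horizon fixed.

Gaussian control as inference is a form of the risk-seeking control of Jacobson (1973); see Watson and Peters (2021). Equation (9) describes a regulator that treats the noise as an actuator, and execution disconnects that actuator. The classical regulator margins cover gain reductions down to one half (Safonov and Athans, 1977), so they do not apply. Desoer and Gündeş (1988) design controllers that tolerate such failures.

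Spectral factorization is known to be discontinuous in the uniform norm (Anderson, 1985). Cholesky perturbation bounds carry a logarithm of the dimension (Drmač et al., 1994), while mean-square continuity holds under suitable assumptions (Ephremidze et al., 2018). These results concern the distance between factors. Ours concern the invertibility of a diagonal block.

Several ideas in the proofs have earlier sources. The matrix $F_{aa}(F^{-1})_{aa}$ is the *block relative gain* of process control, which Nett and Manousiouthakis (1987) relate to the condition number. Our ellipse is the numerical range of an idempotent (Tso and Wu, 1999). The extremal filter is a holomorphic version of the optimal $2\times2$ scaling of Grosdidier et al. (1985). Khargonekar and Tannenbaum (1985) compute stability margins by conformal mapping.

To our knowledge, the new results are the exact rate $\rho$, the uniform bound (6), the critical horizon, and the threshold $\pi/n$.

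**Limitations.** The upper bounds assume Gaussian reference laws and homogeneous quadratic costs. Only the lower bound is transferred to finite MDPs. We have not optimized $C_0$. The critical horizon is located up to a factor polynomial in $1/\lambda$, and (10) does not determine $\lambda_n$ exactly. The weak unstable examples mix widely separated time scales, and we make no claim that they are typical.

**Conclusion.** In the Gaussian setting, the fourth-order accuracy of Gibbs extraction holds in every dimension for about $e^{\pi^2/\lambda}$ steps. A guarantee at all horizons needs further structure. For stationary systems, a state dimension below about $\pi/\lambda$ is enough for stability.

## A Cited Tools and Gaussian Identities

The finite-horizon proofs use three published results.

**(T1) Numerical range** (Crouzeix and Palencia, 2017). Let $\Lambda$ be a square matrix with numerical range $\mathcal W=\{y^*\Lambda y:|y|=1\}$. If $h$ is holomorphic near $\mathcal W$, then $\|h(\Lambda)\|\le(1+\sqrt2)\max_{\mathcal W}|h|$.

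**(T2) Triangular truncation** (Macaev's theorem; Gohberg and Krein, 1970). Let $\mathcal T$ keep the entries on and below the diagonal. There is an absolute $c\ge1$ with $\|\mathcal TZ\|_p\le c\|Z\|_p$ for $p\in\{2,4\}$ and all square matrices $Z$.

**(T3) The slit disc** (Lehto and Virtanen, 1973; Whittaker and Watson, 1927). Let $0<r<1$, let $r'=\sqrt{1-r^2}$, and let $\mathcal K$ be the complete elliptic integral of the first kind. The unit disc minus $[0,r]$ is conformally equivalent to $\{1<|\tau|<e^\mu\}$, where $\mu=\frac\pi2\mathcal K(r')/\mathcal K(r)$. In terms of Jacobi's theta constants,

$$r=(\vartheta_2/\vartheta_3)^2\big(e^{-2\mu}\big)=(\vartheta_4/\vartheta_3)^2\big(e^{-\pi^2/(2\mu)}\big).$$

The next lemma is the Gaussian form of the gap decomposition in Anonymous (2026).

**Lemma 8 (The three laws).** *Equation (2) holds. There are lower triangular matrices $K=\Pi K$ and $Y=\Pi^\perp Y$ such that*

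$$I+M=K^\top K+Y+Y^\top,\qquad q^C=\gamma_{L_C},\qquad L_C=K+\Pi^\perp.\tag{11}$$

*Moreover, $\|K_{aa}^{-1}\|\le1$, and*

$$g_{\rm relax}=\mathrm{KL}(q^C\|q^F)\le\tfrac14\lambda^2N,\qquad g_{\rm exec}=\mathrm{KL}(q^E\|q^C)\le\mathrm{KL}(q^E\|q^F).$$

*Proof.* Comparing densities gives

$$\mathcal F(q)=\tfrac12\log\det(I+M)+\mathrm{KL}(q\|\gamma_F).$$

Row $k$ of $F$ specifies the conditional law of $x_k$ given the earlier coordinates. This proves (2).

To construct $K$ and $Y$, eliminate coordinates from last to first, starting with $I+M$. Write the current positive definite matrix as $\begin{pmatrix}\Phi&b\\b^\top&d\end{pmatrix}$.

- At an action coordinate, give $K$ the row $(b^\top,d)/\sqrt d$ and continue with $\Phi-bb^\top/d$.
- At a noise coordinate, give $Y$ the row $(b^\top,d/2)$ and continue with $\Phi$.

Both steps preserve positive definiteness, and together they give the matrix identity in (11). Its action block reads $K_{aa}^\top K_{aa}=I+M_{aa}\succeq I$.

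A physical $q$ with finite objective has finite second moments and satisfies $\mathbb E_qx^\top Yx=\operatorname{tr}Y$. Also,

$$|L_Cx|^2-|x|^2=2\ell(x)-2x^\top Yx+|\Pi^\perp x|^2.$$

Hence $\mathcal F(q)-\mathrm{KL}(q\|\gamma_{L_C})$ is constant over these laws. This identifies $q^C$ and gives the KL formulas. Finally,

$$g_{\rm relax}\le\mathcal F(p_0)-J^F=\tfrac12[\operatorname{tr}M-\log\det(I+M)]\le\tfrac14\operatorname{tr}M^2.\qquad\square$$

For two triangular factors with $L'L^{-1}=I+Z$, direct integration gives

$$\mathrm{KL}(\gamma_L\|\gamma_{L'})=\tfrac12\|Z\|_2^2+\sum_k[Z_{kk}-\log(1+Z_{kk})].\tag{12}$$

This is at least $\frac12\|Z\|_2^2$. It is at most $2\|Z\|_2^2$ when every $Z_{kk}\ge-\frac12$.

## B Proofs of the Finite-Horizon Results

### B.1 The conformal map

Define the ellipse

$$\mathcal E=\{\eta\in\mathbb C:|\eta|+|1-\eta|<\tfrac12(\kappa+\kappa^{-1})\}.$$

Let $\psi$ map the unit disc conformally onto $\mathcal E$, with $\psi(0)=1$ and $\psi'(0)<0$. It extends conformally past the circle because $\partial\mathcal E$ is analytic. By symmetry, $\psi$ is real and decreasing on $(-1,1)$. Thus $\psi(r)=0$ for some $r\in(0,1)$, and $\psi([0,r])=[0,1]$.

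The map $\tau\mapsto(\tau+1)^2/(4\tau)$ takes $\{1<|\tau|<\kappa\}$ conformally onto $\mathcal E\setminus[0,1]$. Hence $\mu=\log\kappa$ in (T3), which gives $r=1/\rho(\lambda)$. The leading terms of the two theta quotients give (4). The same parametrization shows that

$$|\eta|\ge\frac{(\kappa-1)^2}{4\kappa}\qquad(\eta\in\partial\mathcal E).\tag{13}$$

### B.2 Proof of Theorem 1

*Proof.* Put $\Lambda=F_{aa}(F^{-1})_{aa}$. Each action block occupies consecutive coordinates, so the corresponding diagonal blocks of $F$ and $F^{-1}$ are inverses. Thus $\Lambda$ is block lower triangular with $T$ identity blocks on its diagonal. The $T$th power of $\Lambda-I$ is therefore zero.

Let $y$ be a complex unit vector supported on action coordinates, and put $\eta=y^*\Lambda y$. Then

$$\eta=(\Pi F^\top y)^*(\Pi F^{-1}y),\qquad1-\eta=(\Pi^\perp F^\top y)^*(\Pi^\perp F^{-1}y).$$

The spectrum of $FF^\top$ lies in $[1,\kappa^2]$. By Cauchy–Schwarz,

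$$|\eta|+|1-\eta|\le|F^\top y|\,|F^{-1}y|\le\tfrac12y^*\big[\kappa^{-1}FF^\top+\kappa(FF^\top)^{-1}\big]y\le\tfrac12(\kappa+\kappa^{-1}).$$

So the numerical range of $\Lambda$ lies in $\overline{\mathcal E}$.

Since $\rho\,\psi^{-1}(0)=1$, the function

$$h(\eta)=\frac{1-(\rho\,\psi^{-1}(\eta))^T}{\eta}$$

is holomorphic near $\overline{\mathcal E}$. The difference $h(\eta)-1/\eta$ vanishes to order $T$ at $\eta=1$, so $h(\Lambda)=\Lambda^{-1}$. By (T1), the maximum principle, and (13),

$$1\le\|\Lambda^{-1}\|\le(1+\sqrt2)\frac{4\kappa(1+\rho^T)}{(\kappa-1)^2}\le\frac{20\kappa}{(\kappa-1)^2}\rho^T.$$

Now $F_{aa}^{-1}=(F^{-1})_{aa}\Lambda^{-1}$ has norm at most $\|\Lambda^{-1}\|$. Listing action coordinates first,

$$L_E^{-1}=\begin{pmatrix}F_{aa}^{-1}&0\\0&I\end{pmatrix}\begin{pmatrix}I&-F_{aw}\\0&I\end{pmatrix}.$$

Therefore $\|F_{aa}^{-1}\|\le\|L_E^{-1}\|\le(1+\kappa)\|\Lambda^{-1}\|$. Substituting $\kappa-1=\lambda/(\kappa+1)$ and using $1+\kappa\le2\kappa$ gives (5). $\square$

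### B.3 Proof of Theorem 2

*Proof.* Define

$$R=F-L_E=\Pi^\perp(F-I),\qquad X=L_C-L_E=K-\Pi F.$$

The symbol $\lesssim$ hides only absolute constants. Every diagonal entry of $F$ lies in $[1,\kappa]$, and every diagonal entry of $K_{aa}$ is at least one.

**Step 1: the relaxation gap controls $R$.** Let $Z=FL_C^{-1}-I$. Since $\Pi^\perp L_C^{-1}=\Pi^\perp$, we have $R=\Pi^\perp F^{-1}ZF$. By (12),

$$\|R\|_2^2\le\kappa^2\|Z\|_2^2\le2\kappa^2g_{\rm relax}.\tag{14}$$

**Step 2: strengths bounded away from zero.** Suppose $\lambda\ge1/(4c)$, with $c$ from (T2). The matrix $FL_E^{-1}-I=RL_E^{-1}$ has nonnegative diagonal. Equations (12), (14), and (5) give

$$g_{\rm exec}\le\mathrm{KL}(q^E\|q^F)\le2\|RL_E^{-1}\|_2^2\lesssim(1+\lambda)\rho^{2T}g_{\rm relax}\lesssim\lambda^2\rho^{2T}g_{\rm relax}.$$

Assume from now on that $\lambda<1/(4c)$. We must absorb the factor $\lambda^{-2}$ in (5).

**Step 3: higher Schatten norms of $R$.** Write $F=F^{-\top}+\Theta$, where $\Theta=F^{-\top}M$ has norm at most $\lambda$. Then $R$ differs by a strictly upper triangular matrix from

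$$\Theta'=\Pi^\perp\big(\Theta+\operatorname{diag}(F)^{-1}-I\big),\qquad\|\Theta'\|\le2\lambda.$$

As $R^\top$ is upper triangular, $\mathcal T(R^\top R)=\mathcal T(R^\top\Theta')$. Any symmetric matrix $Q$ satisfies $\|Q\|_p\le3\|\mathcal TQ\|_p$. So (T2) gives

$$\|R\|_{2p}^2=\|R^\top R\|_p\le6c\lambda\|R\|_p\qquad(p=2,4).$$

Consequently,

$$\|R\|_4^2\lesssim\lambda\|R\|_2,\qquad\|R\|_8^4\lesssim\lambda^3\|R\|_2.\tag{15}$$

**Step 4: the correction is quadratic in $R$.** Expand $F^\top F$ using $F=\Pi F+\Pi^\perp+R$, and compare with (11):

$$K^\top X+X^\top F=R^\top R+\Pi^\perp+(R-Y)+(R-Y)^\top.$$

Let $S$ be $K_{aa}^{-\top}$ padded with zeros on noise coordinates. It is an upper triangular contraction with $SK^\top X=X$. It annihilates $\Pi^\perp$ and $R-Y$. The matrix $S(R-Y)^\top$ is upper triangular with only action rows and noise columns, so its diagonal vanishes.

Multiply the identity by $S$, substitute $F=F^{-\top}+\Theta$, and apply $\mathcal T$. Since $SX^\top F^{-\top}$ is upper triangular,

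$$X+\operatorname{diag}(\delta_kX_{kk})=\mathcal T\big(SR^\top R-SX^\top\Theta\big)=:X',\qquad\delta_k=S_{kk}/F_{kk}\ge0.$$

Hence $X=X'-\operatorname{diag}\big(\delta_kX'_{kk}/(1+\delta_k)\big)$, and

$$\|X\|_p\le2\|X'\|_p\le2c\big(\|R\|_{2p}^2+\lambda\|X\|_p\big)\qquad(p=2,4).$$

Because $2c\lambda<\frac12$, this yields

$$\|X\|_p\le4c\|R\|_{2p}^2\qquad(p=2,4).\tag{16}$$

**Step 5: the execution gap.** From $L_E=F-R$,

$$L_E^{-1}=F^{-1}+F^{-1}RF^{-1}+(F^{-1}R)^2L_E^{-1}.$$

We have $\|R\|\le3$. Hölder's inequality with exponents $4,8,8$, followed by (16), (15), and (5), gives

$$\|XL_E^{-1}\|_2\le4\|X\|_2+\|X\|_4\|R\|_8^2\|L_E^{-1}\|\lesssim(\lambda+\lambda^3\lambda^{-2}\rho^T)\|R\|_2.$$

The diagonal of $XL_E^{-1}=L_CL_E^{-1}-I$ is at least $1/\kappa-1\ge-\frac12$. So (12) and (14) give $g_{\rm exec}\lesssim\lambda^2\rho^{2T}g_{\rm relax}$. Lemma 8 supplies the second inequality in (6). $\square$

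### B.4 Proof of Theorem 3

*Proof.* Let $b(\zeta)=(r-\zeta)/(1-r\zeta)$. The functions $\psi/b$ and $(1-\psi)/\zeta$ are holomorphic and zero-free near the closed disc, and positive at zero. They have square roots $f_1,f_2$ with real Taylor coefficients and $f_1(0),f_2(0)>0$. Define

$$\mathsf F(\zeta)=\sqrt\kappa\begin{pmatrix}bf_1&\zeta f_2\\-f_2&f_1\end{pmatrix}.\tag{17}$$

Its determinant is $\kappa(\psi+1-\psi)=\kappa$. On the circle,

$$\|\mathsf F\|_2^2=2\kappa(|\psi|+|1-\psi|)=\kappa^2+1,$$

so the singular values there are $1$ and $\kappa$. By the maximum principle, $\|\mathsf F\|\le\kappa$ and $\|\mathsf F^{-1}\|\le1$ on the disc. Also, $\mathsf F(0)$ is lower triangular with positive diagonal.

Let $F$ be the $2T\times2T$ lower block Toeplitz matrix of the Taylor coefficients of $\mathsf F$. Its inverse is the corresponding matrix for $\mathsf F^{-1}$. By Parseval's identity, $\|F\|\le\kappa$ and $\|F^{-1}\|\le1$. Thus $M=F^\top F-I$ has strength at most $\lambda$, and Lemma 8 bounds its relaxation gap.

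Put $y=(1,\rho,\dots,\rho^{T-1})$. The vector $F_{aa}y$ consists of the first $T$ coefficients of

$$\frac{\mathsf F_{aa}(\zeta)}{1-\rho\zeta}=\frac{r\sqrt\kappa f_1(\zeta)}{1-r\zeta}.$$

Since $|\sqrt\kappa f_1|\le\kappa$, Parseval gives $|F_{aa}y|^2\le\kappa^2/(\rho^2-1)$. As $|y|^2=(\rho^{2T}-1)/(\rho^2-1)$, we obtain

$$\|F_{aa}^{-1}\|^2\ge(\rho^{2T}-1)/\kappa^2.$$

The noise rows of $L_E^{-1}$ contribute $T$ to $\|L_E^{-1}\|_2^2$, and $\det L_E\ge1$. Therefore

$$J^E\ge\mathrm{KL}(q^E\|p_0)=\tfrac12\big(\|L_E^{-1}\|_2^2-2T\big)+\log\det L_E\ge\frac{\rho^{2T}-1}{2\kappa^2}-\frac T2.\tag{18}$$

Subtracting $J^C\le\mathbb E_{p_0}\ell\le\lambda T$ proves (7). $\square$

### B.5 Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* The limit follows from (6) and (7). By (4), $\log\rho$ is comparable to $e^{-\pi^2/\lambda}$ for small $\lambda$. Hence $\rho^{2T}$ is bounded when $T\le e^{\pi^2/\lambda}$.

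If $T=se^{\pi^2/\lambda}$ with $s\ge\lambda^{-2}$, then $T\log\rho\gtrsim s$, while $\log T\le\log s+\pi^2\sqrt s$. So $\rho^{2T}/T\to\infty$ uniformly, and (7) applies. $\square$

*Proof of Corollary 5.* The reference coordinates remain independent, centered, and of unit variance. Thus $0\le J^F\le J^C\le\frac12\operatorname{tr}M\le\lambda T$.

Let $\Psi_k^m(x_1,\dots,x_k)$ be the reference expectation of $e^{-\ell}$ over the remaining coordinates, defined for all real arguments. The executed density relative to the reference law is

$$d_m=\prod_{k\text{ action}}\Psi_k^m/\Psi_{k-1}^m.$$

The function $e^{-\ell}$ is bounded and Lipschitz. By the central limit theorem and equicontinuity, each $\Psi_k^m$ converges locally uniformly to its positive Gaussian counterpart. Hence $d_m$ converges locally uniformly to $dq^E/dp_0$.

The executed KL cost is the reference expectation of the nonnegative function $d_m\log d_m-d_m+1$. Inserting continuous compactly supported cutoffs shows that its limit inferior is at least the Gaussian KL cost. Now apply (18). $\square$

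## C Proofs of the Stationary Results

### C.1 Systems and their factors

Associate with (9) the *factor* $\mathsf F(\zeta)=U+\zeta V(I-\zeta A)^{-1}B$. It and its inverse are holomorphic near the closed disc because $A$ and $A_F$ are stable. Substituting $z=\zeta(I-\zeta A)^{-1}Bv$ into (9) gives

$$\mathsf F^*\mathsf F=I+G^*G\qquad(|\zeta|=1).\tag{19}$$

At strength at most $\lambda$, its singular values therefore lie in $[1,\kappa]$ throughout the disc. Sylvester's determinant identity gives

$$\det\mathsf F_{aa}(\zeta)=\det U_{aa}\,\frac{\det(I-\zeta A_E)}{\det(I-\zeta A)}.\tag{20}$$

**Lemma 9 (Realization).** *Let $\mathsf F$ be real rational of McMillan degree at most $n$. Suppose it is holomorphic with singular values in $[1,\kappa]$ on the closed disc, and $\mathsf F(0)$ is lower triangular with positive diagonal. Then $\mathsf F$ is the factor of a system (8) with at most $n$ states and strength at most $\kappa^2-1$.*

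*Proof.* Take a minimal realization $U+\zeta V(I-\zeta A)^{-1}B$. The inverse system, with input $Uv+Vz$ and output $v$, is also minimal. So $A$ and $A_F$ are stable.

The bounded real lemma states that a minimal realization of a stable contractive transfer function admits $W\succ0$ with

$$|\text{next state}|_W^2+|\text{output}|^2\le|\text{state}|_W^2+|\text{input}|^2$$

(Vaidyanathan, 1985). Applied to $\mathsf F^{-1}$, it shows that

$$|z|_W^2+|Uv+Vz|^2-|Az+Bv|_W^2-|v|^2\ge0.$$

Write this quadratic form as $|Hz+Dv|^2$. Then (9) holds, and (19) bounds the strength. $\square$

### C.2 Proof of Theorem 6

*Proof.* The block Toeplitz sections of the factor of any system of strength at most $\lambda$ satisfy Theorem 1. Hence the Taylor coefficients of $\mathsf F_{aa}^{-1}$ are $O(\rho^t)$, and $\mathsf F_{aa}$ is invertible for $|\zeta|<1/\rho$. By (20), $A_E$ has spectral radius at most $\rho$.

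Conversely, fix $\lambda'<\lambda$ and take (17) at strength $\lambda'$. Its Taylor polynomials converge uniformly on the closed disc. After multiplication by scalars tending to one, they eventually satisfy Lemma 9 with $\kappa^2=1+\lambda$. By Hurwitz's theorem, their action entries have zeros tending to $1/\rho(\lambda')$. Apply (20) and let $\lambda'\uparrow\lambda$. $\square$

### C.3 A rational function in a strip

Bounds linear in the degree for the holomorphic part of a meromorphic function are classical (Gonchar and Grigoryan, 1976). We need a specific constant, so we give a proof without claiming the lemma as new.

**Lemma 10.** *If $f$ is rational of degree at most $n$ and $|\operatorname{Re}f|\le m$ on the closed disc, then any two values of $\operatorname{Im}f$ there differ by at most $2nm$.*

*Proof.* We may assume the degree is exactly $n\ge1$. The extrema of $\operatorname{Im}f$ occur at two boundary points. Map the disc to the right half-plane, sending these points to $0$ and $\infty$. Write $f(s)=d+h^*(sI-\mathsf A)^{-1}b$, where the $n\times n$ matrix $\mathsf A$ has its eigenvalues in the open left half-plane.

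Fix $m'>m$. Both $m'+f$ and $m'-f$ have positive real part on the imaginary axis, including infinity. Under this condition, the strict Kalman–Yakubovich–Popov lemma (Iwasaki and Hara, 2005) gives Hermitian $P_\pm$ with

$$\operatorname{Re}\big[\xi^*P_\pm(\mathsf A\xi+bu)\big]<m'|u|^2\pm\operatorname{Re}\big[\bar u(h^*\xi+du)\big]\qquad((\xi,u)\ne0).\tag{21}$$

The case $u=0$ and Lyapunov's theorem give $P_\pm\succ0$. Change the state basis so that both matrices are diagonal.

For $1\le k\le n$ and $\operatorname{Re}s\ge0$, consider the equations

$$(\mathsf A\xi+b)_j=0\ \ (j<k),\qquad(\mathsf A\xi+b)_k=s\xi_k,\qquad\xi_j=0\ \ (j>k).$$

At $s=\infty$, read the middle equation as $\xi_k=0$. A nonzero solution of the homogeneous equations would contradict (21) with $u=0$. So there is a unique solution, continuous in $s$.

Set $f_k(s)=h^*\xi+d$. With $u=1$, the left side of (21) is nonnegative, so $|\operatorname{Re}f_k|<m'$. By Cramer's rule, $f_k$ has degree at most one. Its range is therefore a disc or a point inside this strip, and $|f_k(0)-f_k(\infty)|\le2m'$.

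Finally, $f_1(\infty)=f(\infty)$, $f_k(\infty)=f_{k-1}(0)$ for $k\ge2$, and $f_n(0)=f(0)$. Sum over $k$ and let $m'\downarrow m$. $\square$

### C.4 Proof of Theorem 7

*Proof.* **Step 1: turning on the cost.** Take a system with at most $n$ states and strength at most $\lambda$. Multiply its cost by $s\in[0,1]$, and let $\mathsf F_s$ be the resulting factor, so $\mathsf F_0=I$. The factor is smooth in $s$ by the implicit function theorem, because the linearized Riccati operator $\Delta\mapsto\Delta-A_F^\top\Delta A_F$ is invertible.

Put $\Omega=(\partial_s\mathsf F_s)\mathsf F_s^{-1}$. It maps the input $Uv+Vz$ to the output $\dot Uv+\dot Vz$, so it has a realization with state matrix $A_F$. Its degree is thus at most $n$.

Differentiating (19) gives $\mathsf F_s^*(\Omega+\Omega^*)\mathsf F_s=G^*G$ on the circle. Write $\operatorname{Re}\Omega$ and $\operatorname{Im}\Omega$ for the Hermitian real and imaginary parts. Then

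$$0\preceq\operatorname{Re}\Omega\preceq2mI,\qquad m=\frac{\lambda}{4(1+s\lambda)}.$$

This holds on the circle, and hence on the disc. Apply Lemma 10 to $y^*\Omega y-m$ for each unit vector $y$ to get

$$\|\operatorname{Im}\Omega(\zeta)-\operatorname{Im}\Omega(0)\|\le2nm.$$

The matrix $\Omega(0)$ is lower triangular. The action–noise block of $\operatorname{Im}\Omega(0)$ therefore has the same norm as that of $\operatorname{Re}\Omega(0)$, which is at most $m$. Let $\Xi$ be the block diagonal part of $i\operatorname{Im}\Omega(0)$. Combining the three bounds,

$$\|\Omega(\zeta)-mI-\Xi\|\le2(n+1)m\qquad(|\zeta|\le1).\tag{22}$$

**Step 2: the lower bound on $\lambda_n$.** Fix $|\zeta|\le1$ and a nonzero complex vector $y_0$ supported on action coordinates. Let $y_s$ be the unit vector along $\mathsf F_s(\zeta)y_0$. Put $\Sigma=\Pi-\Pi^\perp$ and $\chi_s=y_s^*\Sigma y_s$. Then $\chi_0=1$, and

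$$\dot\chi_s=2\operatorname{Re}\big[y_s^*(\Sigma-\chi_sI)\Omega y_s\big].$$

The term $mI$ contributes nothing to this expression. Neither does $\Xi$, which is skew-Hermitian and commutes with $\Sigma$. Since $|(\Sigma-\chi_sI)y_s|=\sqrt{1-\chi_s^2}$, equation (22) gives

$$|\dot\chi_s|\le\frac{(n+1)\lambda}{1+s\lambda}\sqrt{1-\chi_s^2}.$$

If $A_E$ is not stable, (20) supplies $\zeta$ and $y_0$ with $\chi_1=-1$. Integrating over a passage of $\chi_s$ from $1$ to $-1$ yields $\pi\le(n+1)\log(1+\lambda)$.

**Step 3: a chain of rank-one changes.** Let $k=\lceil n/2\rceil$ and $\pi/(4k)<\alpha<\pi/(2k)$. Consider the matrices

$$\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta'&\cos\theta'\end{pmatrix}.$$

Let $Q_0$ have $(\theta,\theta')=(0,\alpha)$. For $1\le j\le2k-1$, obtain $Q_j$ from $Q_{j-1}$ by adding $2\alpha$ to $\theta$ when $j$ is odd, and to $\theta'$ when $j$ is even. Each difference $Q_j-Q_{j-1}$ has rank one.

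For complex $|\omega|\le1$, the matrix

$$\tfrac12(Q_j+Q_{j-1})+\tfrac\omega2(Q_j-Q_{j-1})\tag{23}$$

equals $\begin{pmatrix}\cos\alpha&\omega\sin\alpha\\0&1\end{pmatrix}$ up to orthogonal factors on both sides. Its squared singular values have product $\cos^2\alpha$ and sum at most $2$. They therefore lie in $[1-\sin\alpha,1+\sin\alpha]$.

**Step 4: the upper bound on $\lambda_n$.** For large $\tau$ and $\operatorname{Re}s\ge0$, set

$$\mathsf Q(s)=Q_0+\sum_{j=1}^{2k-1}(Q_j-Q_{j-1})\frac{s}{s+\tau^j}.$$

Its degree is at most $2k-1\le n$. Each fraction lies in the disc with diameter $[0,1]$.

Choose the index $j$ nearest to $\log_\tau|s|$. The earlier fractions are within $\tau^{-1/2}$ of $1$, and the later ones are within $\tau^{-1/2}$ of $0$. Thus $\mathsf Q(s)$ is uniformly within $O(\tau^{-1/2})$ of a matrix (23).

The first rows of $\mathsf Q(0)$ and $\mathsf Q(\infty)$ have inner product $\cos2k\alpha<0$. Choose $s_0>0$ so that the product remains negative with $\mathsf Q(s_0)$ in place of $\mathsf Q(0)$. Define

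$$\mathsf F(\zeta)=\sigma\operatorname{diag}(1,\pm1)\,\mathsf Q\!\left(s_0\frac{1+\zeta}{1-\zeta}\right)O.$$

The rotation $O$ and the sign are chosen to make $\mathsf F(0)$ lower triangular with positive diagonal. The scalar $\sigma>0$ makes the least singular value over the closed disc equal to one.

The entry $\mathsf F_{aa}$ is positive at $\zeta=0$ and negative at $\zeta=1$, so it vanishes in $(0,1)$. Lemma 9 and (20) give a system with at most $n$ states whose execution is unstable. Its strength is at most

$$\frac{1+\sin\alpha}{1-\sin\alpha}-1+O(\tau^{-1/2}).$$

Let $\tau\to\infty$ and then $\alpha\downarrow\alpha_n$. This proves (10), and both sides of (10) equal $\pi/n+O(n^{-2})$. $\square$
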